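\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\title{Optimal Paired Comparison Designs\\ for Interactions of Any Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}\noindent
We consider $D$-optimal paired comparison designs when $S$ out of $K$ attributes with $v$ levels are shown and the model contains all interactions of up to $t$ attributes. So far the cases $t\le4$ have been treated, one at a time. For large $S$ we treat arbitrary $t$ and find a phase transition at $t/S=(v-1)/v$. Below this value at most three comparison depths are used, however large $t$ is (four for binary attributes and even $t$). For $v\ge3$ the intermediate depth is given by a formula, and for odd $t$ a second threshold decides whether the alternatives should differ in all attributes. Above the transition the number of depths needed for full profiles grows linearly in $S$. For $v\ge3$ these depths are exactly $2,4,\dots,2m$, whereas for partial profiles with $K/S$ bounded away from $1$ only depth $1$ is used.
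\end{abstract}
{\bf Keywords:} Comparison depth; Interactions; Krawtchouk polynomials; Optimal design; Paired comparisons; Partial profile

\noindent{\it AMS Subject Classifications}: Primary: 62K05; Secondary: 62J15, 62K15, 33C45

\section{Introduction}
In a paired comparison experiment a respondent judges two alternatives described by the same attributes. Suppose that there are $K$ attributes with $v$ levels each, that $S$ of them are shown in each pair, and that up to $t$ attributes may interact. Symmetry then reduces the design problem to one question: in how many attributes should the two alternatives differ? This number is called the comparison depth.

The question has been studied order by order. For $t=1$ the answer is $S$ (Gra\ss hoff et al., 2004). For $t=2$ it is close to $(v-1)S/v$ (van Berkum, 1987; Street et al., 2001; Gra\ss hoff et al., 2003). For $t=3$, Nyarko and Schwabe (2019) and Nyarko (2023) showed that at most three depths $d^*$, $d^*+1$ and $S$ occur, and computed $d^*$ numerically. For $t=4$, Nyarko (2019a,b) obtained at most four depths. These bounds count the zeros of a polynomial of degree $t$. In general that argument allows $t$ depths and does not locate them, and for $t=S=K$ all depths are indeed needed (Gra\ss hoff et al., 2003).

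In this paper $t$ is arbitrary and may grow with $S$. We show that the three-depth structure found for $t=3$ persists up to $t/S=\theta:=(v-1)/v$, and we describe what replaces it afterwards. Table~\ref{tab} summarizes Theorems~\ref{main} and~\ref{above}. The intermediate depth satisfies
\[
\frac{d^*}{S}=\frac1v\Big(\sqrt{(v-1)(1-t/S)}-\sqrt{t/S}\Big)^2+o(1),
\]
and Theorem~\ref{main} gives $d^*$ itself, up to a choice between two neighbours in near ties. Binary attributes behave differently and are treated in Theorems~\ref{binary} and~\ref{above}(c).

\begin{table}[ht]\centering
\caption{Depths used by $D$-optimal designs for $v\ge3$, $t\ge3$ and large $S$. The ratios $t/S$ and $K/S$ stay a fixed distance away from the thresholds in the strict inequalities. The constant $\tau_v$ lies in $(0,1/v)$.}\label{tab}
\begin{tabular}{lll}\toprule
Interactions&Profiles&Depths\\\midrule
$t$ odd, $t/S<\tau_v$&any $K\ge S$&$S$ only\\
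$t$ odd, $\tau_v<t/S<\theta$&any $K\ge S$&$d^*$, possibly with $d^*+1$\\
$t$ even, $t/S<\theta$&any $K\ge S$&$d^*$, possibly with $d^*+1$\\
$t/S>\theta$&$K/S>1$&$1$ only\\
$t/S>\theta$, $t\ne S$&$K=S$&$2,4,\dots,2m$, with $m$ of order $S$\\\bottomrule
\end{tabular}
\end{table}

The proofs use Krawtchouk polynomials, the standard tool for the Hamming scheme (Delsarte, 1973). The curve above is the asymptotic position of their smallest zero, which is familiar from the coding bound of McEliece et al.\ (1977); see also Levenshtein (1995) and, for finer asymptotics, Ismail and Simeonov (1998). Minimizing a single Krawtchouk polynomial is the smallest eigenvalue problem for Hamming graphs, studied by Brouwer et al.\ (2018) and Ning et al.\ (2026). Here we have to minimize a combination of $t$ such polynomials whose coefficients depend on the unknown optimal design. The main step is to show that, below the transition, the shape of this combination hardly depends on its coefficients.

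Sections 2 and 3 introduce the setting and the model. The optimal designs are derived in Section 4. Section 5 applies the results to tabulated cases and to exact designs, and Section 6 discusses their limits.

\section{General setting}
The comparison of alternatives $\mathbf i$ and $\mathbf j$ yields the response
\[
Y(\mathbf i,\mathbf j)=(\mathbf f(\mathbf i)-\mathbf f(\mathbf j))^\top\boldsymbol\beta+\text{error},\qquad\boldsymbol\beta\in\mathbb R^p,
\]
with uncorrelated centred errors of constant variance. An approximate design $\xi$ is a probability measure on the admissible pairs. Its information matrix $\mathbf M(\xi)$ is the $\xi$-mean of $(\mathbf f(\mathbf i)-\mathbf f(\mathbf j))(\mathbf f(\mathbf i)-\mathbf f(\mathbf j))^\top$, and $\xi$ is $D$-optimal if it maximizes $\det\mathbf M(\xi)$. The same designs are optimal in the Bradley--Terry model at $\boldsymbol\beta=\mathbf0$ (see Gro\ss mann and Schwabe, 2015).

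All $D$-optimal designs have the same information matrix. By the theorem of Kiefer and Wolfowitz (1960), $\xi$ is $D$-optimal if and only if it is supported on the maximizers of its variance function $(\mathbf f(\mathbf i)-\mathbf f(\mathbf j))^\top\mathbf M(\xi)^{-1}(\mathbf f(\mathbf i)-\mathbf f(\mathbf j))$. This also holds on any subset of the pairs that admits a nonsingular design.

\section{Higher-order interactions model}
Let $1\le t\le S\le K$, $q=v-1$ and $\theta=q/v$. The levels of an attribute are effects-coded by vectors $\mathbf f(1),\dots,\mathbf f(v)$ that span $\mathbb R^q$ and sum to zero. An attribute that is not shown is coded by $\mathbf f(0)=\mathbf0$. For each set $A$ of $1\le r\le t$ attributes, the vector $\mathbf f(\mathbf i)$ contains the block $\bigotimes_{k\in A}\mathbf f(i_k)$. Thus
\[
p=p_1+\dots+p_t,\qquad p_r=\binom Krq^r .
\]
A pair is admissible if both alternatives show the same $S$ attributes. Full profiles correspond to $S=K$, and the second-order interactions model to $t=3$.

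We say that a design \emph{uses} depth $d$ if it gives positive weight to pairs that differ in exactly $d$ attributes. Let $\bar\xi_d$ be uniform on these pairs. Averaging a design over permutations of levels and attributes preserves the weight $w_d$ of each depth and does not decrease the determinant. As in Gra\ss hoff et al.\ (2003), it therefore suffices to study the invariant designs $\sum_dw_d\bar\xi_d$.

\section{Optimal designs}
The Krawtchouk polynomials $P_r(x)=P_r(x;S)$ are defined by
\begin{equation}\label{gf}
\sum_rP_r(x)\zeta^r=(1-\zeta)^x(1+q\zeta)^{S-x}.
\end{equation}
Put $k_r=P_r(0)=\binom Srq^r$ and $Q_r=P_r/k_r$.

\begin{lemma}\label{info}
For an invariant design let $\mu_r=\sum_dw_dQ_r(d)$. The design is nonsingular if and only if $\mu_1,\dots,\mu_t<1$. In that case its variance function at depth $d$ is
\[
V(d)=\sum_{r=1}^tp_r\frac{1-Q_r(d)}{1-\mu_r}=\mathrm{const}-G(d),\qquad G=\sum_{r=1}^t\frac{p_r}{1-\mu_r}Q_r .
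\]
\end{lemma}
\begin{proof}
Under $\bar\xi_d$, condition on the set of shown attributes and the set $D$ of differing ones. The pairs $(i_k,j_k)$ are then independent. For a shown attribute, $\mathbf f(i_k)$ and $\mathbf f(j_k)$ are centred with covariance $\Sigma=v^{-1}\sum_i\mathbf f(i)\mathbf f(i)^\top$. Their cross-covariance is $-\Sigma/q$ if $k\in D$ and $\Sigma$ otherwise. So the off-diagonal blocks vanish, and a shown $r$-set $A$ has the block $2(1-(-1/q)^{|A\cap D|})\Sigma^{\otimes r}$. By \eqref{gf} the mean of $(-1/q)^{|A\cap D|}$ over $D$ is $Q_r(d)$. The block of $\mathbf M(\bar\xi_d)$ is therefore $2(k_r/p_r)(1-Q_r(d))\Sigma^{\otimes r}$. Finally, $V(d)=\operatorname{tr}\mathbf M(\xi)^{-1}\mathbf M(\bar\xi_d)$.
\end{proof}

Hence optimal designs use only minimizers of $G$. To find them we allow any real $q>0$, with $v=q+1$, and write $\Delta F(x)=F(x+1)-F(x)$. The $P_r$ are orthogonal for the binomial weights $b(d)=k_d/v^S$, with squared norms $k_r$. Their zeros are real and interlace, and an integer lies between any two zeros of $P_r$ (Szeg\H o, 1975, Chapter~3). The following standard identities follow from \eqref{gf}:
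\begin{align}
&q(S-r)Q_{r+1}(x)+rQ_{r-1}(x)=(qS-(q-1)r-vx)Q_r(x),\label{rec}\\
&q(S-x)\Delta P_r(x)-x\Delta P_r(x-1)=-vrP_r(x),\label{de}\\
&(S-x)\Delta P_r(x)+x\Delta P_r(x-1)=-v(S-r+1)P_{r-1}(x),\label{low}\\
&\Delta P_r(x)=-vP_{r-1}(x;S-1),\qquad Q_r(d)=Q_d(r),\label{sym}\\
&P_r(S-x)=(-q)^r\tilde P_r(x),\qquad P_{S-r}(d)=(-1)^dq^{S-d}\tilde P_r(d).\label{ref}
\end{align}
Here $\tilde P_r$ is the polynomial with $1/q$ in place of $q$. For $0<z<1$ define
\begin{gather*}
\tau(z)=\frac{qz^2}{1+qz^2},\qquad\delta(z)=\frac{\theta(1-z)^2}{1+qz^2},\qquad\rho(z)=\frac{1-z}{1+qz},\\
s(z)=\frac{(1-z)(1+qz)}v,\qquad\psi(z)=\delta(z)\log(1-z)+(1-\delta(z))\log(1+qz).
\end{gather*}
The argument $z$ is often omitted, and for $z<1/q$ we also use $\delta(-z)$ and $\psi(-z)$. Note that $\tau$ increases from $0$ to $\theta$, and that $\tau(\rho(z))=\delta(z)$ and $\delta(\rho(z))=\tau(z)$. The letters $c$ and $C$ denote positive constants that do not depend on $S$, $K$ or $t$.

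\begin{lemma}\label{elem}
$\mathrm{(a)}$ Let $1\le r\le\tau S$ and $x\le\delta S$. Then $k_{r-1}\le z^2k_r$, $Q_r(x)\ge zQ_{r-1}(x)>0$ and $P_{r-1}(x)\le zP_r(x)$. If $z<1/q$ and $x\ge\delta(-z)S$, then $P_r(x)$ has sign $(-1)^r$ and the same inequalities hold for absolute values.

\noindent$\mathrm{(b)}$ If $v\ge3$, then $|Q_r(d)|\le(1-d/(2S))^r$. If $v=2$, $cS\le d\le(1-c)S$, $r\le S/2$ and $S$ is large, then $|Q_r(d)|\le\gamma^r$ with $\gamma=\gamma(c)<1$.
\end{lemma}
\begin{proof}
(a) The first inequality is immediate. By \eqref{rec}, the inequality $Q_r\ge zQ_{r-1}$ passes from $r$ to $r+1$ if $q(S-r)(1-z)-r(1-z)/z\ge vx$. The left side decreases in $r$ and equals $v\delta S$ at $r=\tau S$. The induction starts at $r=0$ with $Q_{-1}=0$. The last assertion follows from \eqref{ref}, with $qz$ in place of $z$.

(b) For $v\ge3$, bound $|Q_r(d)|$ by the mean of $q^{-|A\cap D|}$ and apply Maclaurin's inequality. For $v=2$ we may assume $d\le S/2$. By \eqref{rec},
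\[
|Q_{r+1}(d)|\le\frac{S-2d+r}{S-r}\max(|Q_r(d)|,|Q_{r-1}(d)|).
\]
The factor is at most $1-c$ for $r\le cS/2$, and at most $1$ for $r\le d$. This settles $r\le d$. For $r>d$ exchange $r$ and $d$ by \eqref{sym}.
\end{proof}

We also need estimates on the exponential scale. Let
\begin{gather*}
B(x)=\max_{|\zeta|=z}|1-\zeta|^x|1+q\zeta|^{S-x},\\
I(x)=x\log\frac x\theta+(1-x)\log\frac{1-x}{1-\theta},\qquad\chi(x)=\tfrac12\big(\log(1+qz^2)+I(x)\big).
\end{gather*}

\begin{lemma}\label{expo}
$\mathrm{(a)}$ The function $\log B$ is convex on $[0,S]$, $|P_r(d)|\le z^{-r}B(d)$ and $B(xS)\le e^{S\chi(x)}$. Moreover $\chi(\delta(\pm z))=\psi(\pm z)$.

\noindent$\mathrm{(b)}$ If $z\to z_0\in(0,1)$ and $\tau S-1\le r\le\tau S$, then $P_r(\lfloor\delta S\rfloor)=z^{-r}e^{S\psi+o(S)}$.

\noindent$\mathrm{(c)}$ We have $e^{\psi(z)}>1+qz^2$. If $q>1$ and $z<1/q$, then $\psi(z)>\psi(-z)$.
\end{lemma}
\begin{proof}
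(a) The function $\log B$ is a supremum of linear functions. Apply Cauchy's estimate to \eqref{gf}, and the weighted arithmetic--geometric mean inequality to the identity $\theta|1-\zeta|^2+(1-\theta)|1+q\zeta|^2=1+qz^2$. The last claim follows from $1-\delta=(1+qz)^2/(v(1+qz^2))$.

(b) The upper bound is (a). Put $d=\lfloor\delta S\rfloor$ and
\[
h(\zeta)=\delta\log(1-\zeta)+(1-\delta)\log(1+q\zeta)-\tau\log\zeta,\qquad h'(\zeta)=-\frac{q(1-\tau)(\zeta-z)^2}{\zeta(1-\zeta)(1+q\zeta)} .
\]
Fix $\zeta\in(0,z_0)$. At $x=d$ the series \eqref{gf} equals $\zeta^re^{Sh(\zeta)+o(S)}$. By (a), its terms of degree above $r$ contribute at most $\zeta^re^{Sh(z)+o(S)}$, which is negligible. By Lemma~\ref{elem}(a), the other terms contribute at most $(r+1)z^rP_r(d)$. Now let $\zeta\uparrow z_0$.

(c) With weights $\delta$ and $1-\delta$, the numbers $1-z$ and $1+qz$ have geometric mean $e^\psi$ and harmonic mean $1+qz^2$. Next, let $k(u)=(1+u)^2\log(1+u)-(1-u)^2\log(1-u)$. This function is strictly convex on $(0,1)$ and $k(0)=0$. Hence $v(1+qz^2)(\psi(z)-\psi(-z))=k(qz)-qk(z)>0$.
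\end{proof}

Our statements for large $S$ are proved by excluding a sequence of counterexamples, so we may pass to subsequences freely. Until Theorem~\ref{above} we let
\[
z=\sqrt{\frac t{q(S-t)}},\qquad\text{so that }\tau(z)=t/S,
\]
and assume that $S\to\infty$, that $z\to z_0\in[0,1)$, and that $t\ge3$ is constant or tends to infinity. Let $x_1$ be the smallest zero of $P_t$, and let $x^*$ be the smallest zero of $P_{t-1}(\cdot\,;S-1)$, that is, of $\Delta P_t$. Put $M=-P_t'(x_1)/z>0$. A \emph{window} is a complex disc $|x-x_1|\le U/z$, where $U$ is a large constant.

The next lemma is the key to the results below the transition.

\begin{lemma}\label{edge}
Let $H=\sum_{j<t}\alpha_jP_{t-j}$, where $\alpha_0=1$, $|\alpha_j|\le C$ and $\alpha_j\to\bar\alpha_j$ for each $j$. If $z_0>0$, assume that $\bar\alpha_{2i}\ge0$ and $\bar\alpha_{2i}+\bar\alpha_{2i+1}\ge0$ for all $i$.

\noindent$\mathrm{(a)}$ $H(x_1+u/z)/M$ converges locally uniformly on $\mathbb C$ to a function $\varphi(u)$, which depends on the coefficients only through the numbers $\bar\alpha_jz_0^j$. For constant $t$, $\varphi$ is the Hermite polynomial $\mathit{He}_t$, up to a factor and an affine change of variable. Otherwise $\varphi(u)=A(u_0-u)e^{-au}$ with $A,a>0$.

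\noindent$\mathrm{(b)}$ For large $U$ and then large $S$, $H$ is positive on the integers in $[0,x_1-U/z]$, and $|H|/M$ is arbitrarily small on the integers in $[x_1+U/z,\theta S]$.

\noindent$\mathrm{(c)}$ The minimum of $H$ over the integers in $[0,\theta S]$ is negative and of order $M$. It is attained only in $[y_H-o(1),\,y_H+1+o(1)]$, where
\[
y_H=x^*+s\,\frac{\sum_jj\alpha_jz^{j-1}}{\sum_j\alpha_jz^j}.
\]

\noindent$\mathrm{(d)}$ If $z_0=0$, this minimum is $P_t(x^*)(1+O(z^2))$ and $\theta S-x^*\ge czS$. If in addition $t\to\infty$, then $\theta S-x^*\sim2\theta zS$. If $z_0>0$, then $x^*=\delta S+o(S)$ and $M=z^{-t}e^{S\psi+o(S)}$.
\end{lemma}
\begin{proof}
Put $f_j(u)=P_{t-j}(x_1+u/z)/(Mz^j)$.

\emph{Step 1: compactness.} By Lemma~\ref{elem}(a), $\delta S<x_1\le\theta S$. Let $g_2<g_3<\cdots$ be the distances from $x_1$ to the other zeros of $P_t$. Equation \eqref{de} at $x_1$ reads
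\[
\prod_i\frac{g_i-1}{g_i+1}=\frac{x_1}{q(S-x_1)}\ge\rho^2 .
\]
Since $g_3>1$ and the product is positive, also $g_2>1$. Each factor is at most $e^{-2/g_i}$, so $\sum1/g_i\le\log(1/\rho)\le Cz$. Therefore $f_0(u)=-u\prod(1-u/(zg_i))$ satisfies $|f_0(u)|\le|u|e^{C|u|}$. Along a subsequence it converges locally uniformly to
\[
f(u)=-ue^{-au}\prod_i(1-u/u_i),\qquad a\ge0,\quad u_i>0,\quad\sum1/u_i<\infty .
\]

\emph{Step 2: the limit.} For constant $t$, \eqref{rec} gives the classical limit
\[
(qS)^{-r/2}P_r\big(\theta S-\xi\sqrt{qS}/v\big)\to\mathit{He}_r(\xi)/r!.
\]
Now let $t\to\infty$. If $z_0=0$, divide \eqref{de} by $\theta Sz^2M$ and use $Sz^2\sim t/q$. This gives
\[
f''+\beta f'+v^2f=0,\qquad\beta=\lim\frac{v(\theta S-x_1)}{\theta zS}<\infty .
\]
If $z_0>0$, let $\delta'=\lim x_1/S\le\theta$. Then \eqref{de} gives
\[
q(1-\delta')f(u+z_0)-\big(q(1-\delta')+\delta'-v\tau(z_0)\big)f(u)+\delta'f(u-z_0)=0 .
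\]
In both cases consider $f(-u)$ for $u>0$, in the second case along multiples of $z_0$. It is positive, so the characteristic roots are real, and in the second case positive. It equals $e^{au}$ times a factor that is unbounded but $e^{o(u)}$, so the roots cannot be distinct. Hence there is a double root, and $f(u)=-ue^{-au}$.

For $z_0=0$ this gives $a=v$ and $\beta=2v$. For $z_0>0$ it gives $\sqrt{q(1-\delta')}-\sqrt{\delta'}=\sqrt{v\tau(z_0)}$, so that $\delta'=\delta(z_0)$ and $e^{-az_0}=\rho(z_0)$. In the latter case, $P_t(\lfloor\delta S\rfloor)\le Me^{o(S)}$ by Step 1, and $|P_t|$ is of order $M$ at some integer of a window. Lemma~\ref{expo}(a),(b) now yields the formula for $M$ in (d).

\emph{Step 3: lower degrees.} By \eqref{low} and induction, each $f_j$ converges. If $z_0=0$, the limit of $f_{j+1}$ is $-1/v$ times the derivative of the limit of $f_j$. If $z_0>0$, it is obtained by the difference operator that multiplies $\lambda^{u/z_0}$ by
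\[
\Theta(\lambda)=\frac{(1-\delta)(1-\lambda)+\delta(1/\lambda-1)}{vz_0(1-\tau)} .
\]
One checks that $\Theta(\rho)=1$ and $-\rho\,\Theta'(\rho)=s/z_0$. So for $t\to\infty$ we have in both cases
\[
f_j(u)\to(js(z_0)-u)e^{-au}.
\]

To sum over $j$, let $d'=\lfloor x_1-U/z\rfloor$ and $\kappa=P_{t-1}(d')/P_t(d')$. By the limits just found, $\kappa=O(z)$ if $z_0=0$. If $z_0>0$, then $\limsup\kappa\le z_0(1+s(z_0)/U)<1$ for large $U$. The ratio $P_{t-1}/P_t$ increases to the left of $x_1$, by interlacing. For integer $x=d$ the polynomial \eqref{gf} has real zeros, so Newton's inequalities apply to its coefficients. Together these facts give
\begin{equation}\label{dom}
0<P_{r-1}(d)\le\kappa P_r(d)\qquad(1\le r\le t,\ 0\le d\le d').
\end{equation}
No $P_r$ with $r\le t$ has a zero below $x_1$. So in the window $|P_{t-j}(x)|\le P_{t-j}(d')\le C_UM\kappa^j$.

Dominated convergence proves (a). For $t\to\infty$ we get $A=\sum\bar\alpha_jz_0^j\ge1-z_0$ and $u_0=s(z_0)\sum j\bar\alpha_jz_0^j/A$. The positivity in (b) is clear from \eqref{dom} if $z_0=0$. If $z_0>0$, pair the terms $2i$ and $2i+1$ to get $H(d)/P_t(d)\ge1-\kappa-o(1)$.

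\emph{Step 4: to the right of the window.} For constant $t$ this range is empty, so let $t\to\infty$. We use a discrete form of Sonin's argument (cf.\ Szeg\H o, 1975, Section 7.31). Fix $1\le r\le t$, and put $y_d=P_r(d)$, $A_d=(q(S-d)+d)/2$ and $E_d=A_d(\Delta y_d)^2+vr\,y_dy_{d+1}$. Multiplying \eqref{de} by $y_{d+1}-y_{d-1}$ gives
\[
E_d=E_{d-1}+(A_d-A_{d-1})(\Delta y_{d-1})^2-\tfrac12(qS-vd)(y_{d+1}-y_{d-1})^2 .
\]
As long as $d\le\theta S$ and $vt\le2A_d$, the quantity $E_d$ is of order $S(\Delta y_d)^2+ry_d^2$, and $E_d\le(1+C/S)E_{d-1}$. Start at $\lceil x_1+U/z\rceil$ and use $S/(t-j)\le C(j+1)/z^2$. We obtain
\[
\frac{|H(d)|}M\le C\sum_j\sqrt{j+1}\,z^j\sup_{[U,U+2]}(|f_j|+|f_j'|),
\]
with $C$ independent of $U$. By Step 3 the right side has limit superior $O(Ue^{-aU})$.

If $z_0=0$, the condition $vt\le2A_d$ holds up to $\theta S$. If $z_0>0$, it holds up to $(\delta+\eta)S$ for some $\eta>0$, because $q(1-\delta)+\delta-v\tau=2\sqrt{q\delta(1-\delta)}>0$. On $[\delta+\eta,\theta]$ we have $\chi\le\psi-c$, so there $H=o(M)$ by Lemma~\ref{expo}(a). This proves (b).

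\emph{Step 5: the minimum.} By (a) and (b) the minimum is negative, of order $M$, and attained in a window. If $z_0>0$, the limit of $\Delta H/M$ has a single real zero. This zero is simple and lies $u_0$ to the right of the corresponding zero for $\Delta P_t/M$. Thus $\Delta H$ changes sign exactly once in the window, at $y_H+o(1)$, which gives (c).

Let $z_0=0$. On the relevant half-line, $\varphi$ attains its minimum only at its first critical point, which is nondegenerate. For $\mathit{He}_t$ this holds because the relative maxima of $|\mathit{He}_t(\xi)|$ increase strictly with $|\xi|$ (Szeg\H o, 1975, Section 7.6). In a window, Cauchy's estimates and \eqref{low} give $P_{t-1}=-P_t'/v+O(Mz^2)$. Hence
\[
H(x)=P_t(x-\alpha_1/v)+O(Mz^2),\qquad\Delta H(x)=\Delta P_t(x-\alpha_1/v)+O(Mz^3).
\]
Near $x^*$ the slope of $\Delta P_t$ is of order $Mz^2$. So the zero of $\Delta H$ there is $x^*+\alpha_1/v+O(z)=y_H+o(1)$, which gives (c). Within a bounded distance of $x^*$ we have $P_t'=O(Mz^2)$, which gives the value of the minimum. The claims about $x^*$ follow from Step 2, since $x^*=x_1+O(1/z)$ and the largest critical point of $\mathit{He}_t$ is positive for $t\ge3$.
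\end{proof}

By \eqref{ref}, Lemma~\ref{edge} has a mirror image on $[\theta S,S]$. For even $t=o(S)$ the two resulting minima agree to first order, and the next lemma separates them.

\begin{lemma}\label{skew}
Let $q>1$ and $z_0=0$, and let $x^{**}$ be the largest zero of $P_{t-1}(\cdot\,;S-1)$. Then $|P_t(x^*)|\ge(1+cz)|P_t(x^{**})|$.
\end{lemma}
\begin{proof}
Put $n=S-1$. In this proof $k_r$ and $Q_r$ refer to $n$ instead of $S$. Let $u_r=Q_r(x^*)$ and $u'_r=(-1)^rQ_r(x^{**})$. These numbers are positive for $r\le t-2$ and vanish for $r=t-1$. By \eqref{gf}, $P_t(x;S)=P_t(x;n)+qP_{t-1}(x;n)$. Together with \eqref{rec} this gives $|P_t(x^*)/P_t(x^{**})|=u_{t-2}/u'_{t-2}$.

Let $D_r=rk_r(u_ru'_{r-1}-u_{r-1}u'_r)$ and $\eta=2qn-v(x^*+x^{**})$. By \eqref{rec},
\[
D_{r+1}-D_r=k_ru_ru'_r\,(\eta-2(q-1)r),\qquad D_0=D_{t-1}=0 .
\]
The increments change sign once, from positive to negative. So $D_r\ge0$, and $u_r/u'_r$ is nondecreasing. Using Lemma~\ref{elem}(a) to bound $x^{**}$, we get
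\[
\frac{u_{t-2}}{u'_{t-2}}\ge\frac{u_1}{u'_1}=1+\frac\eta{vx^{**}-qn}\ge1+\frac{c\eta}{zS}.
\]
Summing the increments shows that $\eta/(2(q-1))$ is the mean of $r\in\{0,\dots,t-2\}$ under the weights $k_ru_ru'_r$. For constant $t$ these weights have positive limits. For $t\to\infty$, Lemma~\ref{edge}(d) and its mirror image give $x^*\le\delta(z/2)n$ and $x^{**}\ge\delta(-z/2)n$. Lemma~\ref{elem}(a), applied with $z/2$, then shows that the weights are nondecreasing for $r\le t/5$. In both cases $\eta\ge ct\ge cz^2S$.
\end{proof}

We can now describe the optimal designs below the transition. Put
\begin{equation}\label{y}
\omega=\frac{S-t}{K-t},\qquad y(\omega)=x^*+\frac{\omega(1-z)(1+qz)}{v(1-\omega z)} .
\end{equation}
Regarding $z$ as a function of $\tau$, let $\Phi(\tau)=\psi(z)-\tau\log z+\tau\log\tau+(1-\tau)\log(1-\tau)$.

\begin{theorem}\label{main}
Let $v\ge3$ and $0<\epsilon<1/2$. The function $\Phi$ has a unique zero $\tau_v$ in $(0,1/v)$. There is an $S_0(v,\epsilon)$ such that, whenever $K\ge S\ge S_0$ and $3\le t\le(\theta-\epsilon)S$, every $D$-optimal design has the following properties.

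\noindent$\mathrm{(a)}$ Each depth used lies in $[y(\omega)-\epsilon,\,y(\omega)+1+\epsilon]$ or, if $t$ is odd, equals $S$. In particular, the design is supported on at most three depths $d^*$, $d^*+1$ and $S$.

\noindent$\mathrm{(b)}$ Let $t$ be odd. If $t\le(\tau_v-\epsilon)S$, only depth $S$ is used. If $t\ge(\tau_v+\epsilon)S$, depth $S$ is not used.
\end{theorem}
Unless $y(\omega)$ is within $\epsilon$ of an integer, the only possible intermediate depth is thus $\lceil y(\omega)\rceil$. For three levels, $\tau_3\approx0.157$.

\begin{proof}
We begin with $\Phi$. We have $d\delta/d\tau=-s/z$, and $h'(z)=0$ for the function $h$ in the proof of Lemma~\ref{expo}. With $X=1/(1-z)$ and $Y=1/(1+qz)$ it follows that
\[
\Phi'(\tau)=\log(qz)+\frac sz\log\frac1\rho=\log(qz)+\int_0^1\frac{du}{uX+(1-u)Y}.
\]
The integral is at most $(XY)^{-1/2}$. Its derivative in $z$ is at least $-X$ times the integral, hence at least $-\sqrt{X/Y}$. For $z<1/q\le1/2$ this exceeds $-2>-1/z$. So $\Phi$ is strictly convex on $(0,1/v)$, with $\Phi(0+)=0$ and $\Phi'(0+)=-\infty$. At $\tau=1/v$ we have $z=1/q$, and Lemma~\ref{expo}(c) gives $\psi>\log(1+z)$. Since $\log(1+z)-\tau\log z\ge-\tau\log\tau-(1-\tau)\log(1-\tau)$, we get $\Phi(1/v)>0$. This proves the claim about $\tau_v$.

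Now take a sequence along which $\omega$ converges and $t$ has fixed parity. Consider an invariant design that is optimal among the designs on depths $d\ge\delta(z_0)S/2$. By Lemma~\ref{elem}(b), $|\mu_r|\le\gamma^r$ for some $\gamma<1$. Write $G=\sum a_rP_r$ and $H=G/a_t$. Then
\[
\frac{a_{r-1}}{a_r}=\frac{S-r+1}{K-r+1}\cdot\frac{1-\mu_r}{1-\mu_{r-1}} .
\]
So the coefficients $\alpha_j=a_{t-j}/a_t$ are positive and bounded, and $\alpha_j-\omega^j\to0$ if $t\to\infty$. By Lemma~\ref{edge}, $H$ is positive at the excluded depths and has a negative minimum. The design is therefore $D$-optimal among all designs, and every $D$-optimal design uses only minimizers of $H$. The minimizers in $[0,\theta S]$ are given by Lemma~\ref{edge}(c), where $y_H=y(\omega)+o(1)$ if $t\to\infty$. It remains to examine $[\theta S,S]$.

If $z_0<1/q$, then $\sum_{j\ge1}\alpha_jz^j$ has a limit below $1$. So \eqref{sym} and Lemma~\ref{elem}(a) show that
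\begin{equation}\label{mono}
\begin{gathered}
(-1)^tH\text{ increases strictly on the integers in }[\delta(-z)S,S],\\
c\tbinom St\le(-1)^tH(S)\le C\tbinom St .
\end{gathered}
\end{equation}

\emph{Case $z_0\ge1/q$.} We have $B(\theta S)\le(1+qz^2)^{S/2}$ and $B(S)=(1+z)^S$, where $1+z_0\le1+qz_0^2<e^{\psi(z_0)}$. By the convexity of $\log B$ and Lemma~\ref{edge}(d), $H=o(M)$ on the integers in $[\theta S,S]$. So there is no minimizer in this range.

\emph{Case $0<z_0<1/q$.} By Lemma~\ref{expo}(a),(c), $H=o(M)$ on the integers in $[\theta S,\delta(-z)S+1]$. By \eqref{mono}, the only further candidate is $S$, and only for odd $t$. Since $M/\binom St=e^{S\Phi(\tau)+o(S)}$, depth $S$ is then the unique minimizer if $\tau(z_0)<\tau_v$, and is not a minimizer if $\tau(z_0)>\tau_v$.

\emph{Case $z_0=0$, $t$ odd.} For $d\le\delta S$ we have $H(d)>0$. For $\delta S\le d\le\delta(-z)S+1$ we have $\chi(d/S)=O(z^2)$, so $|H(d)|\le z^{-t}e^{Ct}$. This is negligible compared with $\binom St\ge(qz^2)^{-t}$. By \eqref{mono}, $S$ is the unique minimizer.

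\emph{Case $z_0=0$, $t$ even.} By \eqref{ref}, $H(S-x)=q^t\sum_j\alpha_j(-1/q)^j\tilde P_{t-j}(x)$, and Lemma~\ref{edge} applies to this sum. So the minima on the two sides of $\theta S$ are $P_t(x^*)(1+O(z^2))$ and $P_t(x^{**})(1+O(z^2))$. By Lemma~\ref{skew} the left one is strictly smaller. For constant $t$, all depths used are now known to be $\theta S+O(\sqrt S)$. Hence $\mu_r\to0$ and $\alpha_1-\omega\to0$, so that again $y_H=y(\omega)+o(1)$.
\end{proof}

For binary attributes, depth $S$ carries no information on interactions of an even number of attributes. This changes the answer. The three-depth bound for $t=3$ being known, we take $t\ge4$.

\begin{theorem}\label{binary}
Let $v=2$ and $0<\epsilon<1/2$. There is an $S_0(\epsilon)$ such that, whenever $K\ge S\ge S_0$ and $4\le t\le(1/2-\epsilon)S$, every $D$-optimal design has the following properties.

\noindent$\mathrm{(a)}$ If $t$ is even, each depth $d$ used satisfies $d\in[y(\omega)-\epsilon,\,y(\omega)+1+\epsilon]$ or $S-d\in[y(-\omega)-\epsilon,\,y(-\omega)+1+\epsilon]$. In particular, at most four depths are used.

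\noindent$\mathrm{(b)}$ If $t$ is odd, the design uses depth $S$ together with one depth, or two adjacent depths, within $\epsilon S$ of $\delta S$.
\end{theorem}
\begin{proof}
Call $d$ \emph{inner} if $\min(d,S-d)\ge\delta(z_0)S/2$.

(a) Optimize over the inner depths and argue as at the start of the previous proof. Lemma~\ref{edge} applies to $H(x)$, and also to $H(S-x)$, whose coefficients are $(-1)^j\alpha_j$. It shows that the design is $D$-optimal and locates its depths. For constant $t$ it follows as before that $\mu_r\to0$.

(b) Take an invariant design that is optimal on the inner depths together with $S$. Let $w<1$ be the weight of $S$, and let $-\lambda$ be the minimum of $G$ over the allowed depths. We have $\mu_r=(-1)^rw+(1-w)\nu_r$ with $|\nu_r|\le\gamma^r$. Put $\pi_r=p_r/(1-\mu_r)$. If $r$ and $r'$ have the same parity, $\pi_r/\pi_{r'}$ is of order $p_r/p_{r'}$, and is asymptotic to it if $r,r'\to\infty$. Also $p_{r-1}\le z^2p_r$ for $r\le t$.

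The function $G(d)+G(S-d)=2\sum_{r\text{ even}}\pi_rQ_r(d)$ has mean zero under $b$. By Lemma~\ref{elem}(a) it is positive at all depths that are not inner. Hence $\lambda>0$.

Suppose that $w=0$. If $z_0=0$, then $G=\pi_t(Q_t+o(1))$ at all depths. If $z_0>0$, then $G(S)\sim-\pi_t/(1+\omega z^2)$, while $G=o(\pi_t)$ at inner depths. In both cases $G(S)$ is smaller than all inner values, which is impossible. So $w>0$ and
\[
\sum_r(-1)^r\pi_r=G(S)=-\lambda<0 .
\]
In particular $\pi_{t-1}\le C\pi_t$.

Let $\sigma_r=\pi_r-\pi_{r-1}+\dots\pm\pi_1$ for $r\le t-2$, and let $\sigma_{t-1}=\pi_t$. Comparing coefficients gives $G=\sum_{r=1}^{t-1}\sigma_r(Q_r+Q_{r+1})-\lambda Q_{t-1}$. For $q=1$ we have $Q_r(x)+Q_{r+1}(x)=2(1-x/S)Q_r(x;S-1)$. Therefore
\begin{equation}\label{fac}
G(x)=A_0(1-x/S)H(x)-\lambda Q_{t-1}(x),\qquad H=\sum_j\alpha_jP_{t-1-j}(\cdot\,;S-1),
\end{equation}
where $A_0>0$ and
\[
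\alpha_j=\frac{\sigma_{t-1-j}}{\pi_t}\binom{S-1}{t-1}\Big/\binom{S-1}{t-1-j}.
\]
The $\alpha_j$ are bounded, because $|\sigma_r|\le C\pi_tp_r/p_{t-1}$ and $p_r/\binom{S-1}r$ increases with $r$.

If $z_0>0$, evaluating $G$ at an inner support point shows that $\lambda=o(\pi_t)$. On the other hand, $G(S)/\pi_t=(\pi_{t-1}/\pi_t-1)/(1-\omega^2z^4)+o(1)$. So $\pi_{t-1}\sim\pi_t$. It follows that $\alpha_j=\omega^j+o(1)$ for even $j$ and $\alpha_j=o(1)$ for odd $j$.

Thus Lemma~\ref{edge}, with $(S-1,t-1)$ in place of $(S,t)$, applies to both $H(x)$ and $H(S-1-x)$, and gives the same limit $\varphi$. From now on $M$, $x^*$ and the windows refer to these parameters. At a depth $d<S$ that lies neither in nor between the two windows, $H(d)>0$ and hence $G(d)>-\lambda$. So the design is $D$-optimal among all designs.

Next we bound the last term of \eqref{fac}. Evaluating \eqref{fac} at an inner support point gives $\lambda=O(A_0M)$. All zeros of $Q_{t-1}$ exceed $\delta S$. For $x$ in the left window, put $d'=\lfloor\delta S-|x-\delta S|\rfloor$. By Newton's inequalities,
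\[
|Q_{t-1}(x)|\le Q_{t-1}(d')\le(1-2d'/S)^{t-1}.
\]
This is $O(z^2)$ if $z_0=0$ and $o(1)$ if $z_0>0$. The right window is symmetric. Between the windows, which matters only for $t\to\infty$, we have $|Q_{t-1}(d)|\le\gamma^{t-1}$. Consequently the minimizers other than $S$ lie in the windows, where $G/(A_0M)$ converges to $(1-\delta(z_0))\varphi$ on the left and to $\delta(z_0)\varphi$ on the right.

If $z_0>0$, then $\delta(z_0)<1/2$. A minimizer $d$ on the right would then be beaten by $S-1-d$. If $z_0=0$, let $m_0=P_{t-1}(x^*;S-1)<0$. By Lemma~\ref{edge}(c),(d), the function $G/A_0$ takes a value below $(1/2+cz)m_0+O(Mz^2)$ in the left half. In the right half of the depths it is at least $m_0/2+O(Mz^2)$ throughout the window. So in both cases all minimizers other than $S$ lie on the left. As in Step 5 of Lemma~\ref{edge}, $\Delta G$ changes sign only once near the minimum of $\varphi$, which leaves at most two adjacent integers.

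Finally, every $D$-optimal design averages to an invariant one with the same $\mu_r$. That design is optimal on the allowed depths, so $0<w<1$ holds for it too.
\end{proof}

The last theorem shows that the threshold $\theta$ is sharp for full profiles.

\begin{theorem}\label{above}
Let $\epsilon>0$ and $(\theta+\epsilon)S\le t\le S$. For $S\ge S_0(v,\epsilon)$ every $D$-optimal design has the following properties, where $c$ and $C$ depend only on $v$ and $\epsilon$.

\noindent$\mathrm{(a)}$ If $v\ge3$ and $K\ge(1+\epsilon)S$, only depth $1$ is used.

\noindent$\mathrm{(b)}$ Let $v\ge3$ and $t<S=K$. Let $d_0$ be the least $d\ge1$ with $k_d|P_t(d-1;S-1)|\ge v^S$. Then $d_0\ge cS$, and the depths used are exactly $2,4,\dots,2m$ for some $m$ with $|2m-d_0|\le C$.

\noindent$\mathrm{(c)}$ If $v=2$, $S=K$ and $t\le(1-\epsilon)S$, every even depth in $[2,cS]$ is used.
\end{theorem}
\begin{proof}
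(a) For $\bar\xi_1$ we have $1-\mu_r=r/(\theta S)$. Choose $\eta>0$, depending only on $\epsilon$, with $(\theta+2\eta)S\le\min(t,\theta K)$. The numbers $p_r$ grow geometrically up to $r=(\theta+3\eta/2)S$. So the indices $r\le(\theta+\eta)S$ carry an exponentially small share of $\sum p_r/(1-\mu_r)$.

For the other indices, $Q_r(1)\in[-1/2,-\eta]$. By \eqref{sym} and Lemma~\ref{elem}(b), $|Q_r(d)|\le(2/3)^d$, and for bounded $d$ we have $Q_r(d)=Q_r(1)^d+o(1)$. Hence $Q_r(d)-Q_r(1)\ge\eta/2$ for all $d\ne1$. So $1$ is the unique minimizer of $G$.

(b), (c) Now $p_r=k_r$. Take an invariant optimal design, so that $w_0=0$, and define $\mu_r$ for all $r\le S$. Put
\begin{gather*}
R=\sum_{r>t}k_r,\qquad T(d)=\sum_{r>t}P_r(d),\qquad\bar T(d)=\sum_{r>t}|P_r(d)|,\\
\Gamma=1+\sum_{r>t}k_r|\mu_r|,\qquad\Lambda=\sum_{r=1}^t\frac{k_r\mu_r^2}{1-\mu_r},\qquad\lambda=-\min G\ge0 .
\end{gather*}
The last inequality holds because $G$ has mean zero under $b$. By Hoeffding's inequality, $R\le v^Se^{-cS}$. For $d\ge1$, \eqref{gf} gives $\sum_{r=0}^SP_r(d)=0$ and $T(d)=-P_t(d-1;S-1)$.

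\emph{Step 1: a formula for the weights.} By orthogonality, $w_d/b(d)=\sum_{r=0}^S\mu_rP_r(d)$. Using this at $d=0$, together with $\sum w_dG(d)=-\lambda$, we get $\lambda+\Lambda=1+\sum_{r>t}k_r\mu_r\le\Gamma$. Hence
\begin{equation}\label{l2}
\sum_d\frac{w_d^2}{b(d)}=\sum_{r=0}^Sk_r\mu_r^2\le3\Gamma,\qquad\Gamma\le1+\sum_dw_d\bar T(d).
\end{equation}
Insert $1/(1-\mu)=1+\mu+\mu^2/(1-\mu)$ into $G$. For $d\ge1$ this gives $G(d)=w_d/b(d)-T(d)-E(d)$, where
\[
E(d)=2+\sum_{r>t}\mu_rP_r(d)-\sum_{r=1}^t\frac{\mu_r^2P_r(d)}{1-\mu_r},\qquad|E(d)|\le3\Gamma .
\]
Since $G\ge-\lambda$, with equality on the support,
\begin{equation}\label{water}
w_d=b(d)\max\big(T(d)-\lambda+E(d),\,0\big).
\end{equation}

\emph{Step 2: the shape of $T$.} By \eqref{ref}, $T(d)=(-1)^dq^{S-d}L(d)$ with $L=\sum_{r<S-t}\tilde P_r$. For the rest of the proof, the functions $\tau,\delta,\rho,\psi,I,B$ refer to the parameter $1/q$, and $z$ is defined by $\tau(z)=1-t/S$. Then $z\le1-c$, $\rho\ge c$ and $c\le\delta\le1/v$. Let $d_1=\lfloor\delta S\rfloor$.

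On $[0,d_1]$ the terms of $L$ are positive and nonincreasing. By \eqref{sym} and Lemma~\ref{elem}(a), applied with $\rho$ in place of $z$, we have $L(d)\ge\rho L(d-1)$ and $\tilde b(d)\ge\tilde b(d-1)/\rho^2$. Here $\tilde b$ is the binomial weight for $1/q$. Since $bT^2=q^S\tilde bL^2$, we obtain for $1\le d\le d_1$ that
\begin{equation}\label{shape}
T(d)=(-1)^d\bar T(d),\qquad\frac\rho q\le\frac{\bar T(d)}{\bar T(d-1)}\le\frac1q,\qquad b\bar T^2\text{ is nondecreasing.}
\end{equation}

\emph{Step 3: proof of (c).} We have $\Gamma\le2R$. So \eqref{l2} gives $w_d\le e^{-cS}$ whenever $\min(d,S-d)\le\eta S$, for a small constant $\eta$. For all other $d$, \eqref{ref} and Lemma~\ref{elem}(b) give $\bar T(d)\le\sum_{r>t}k_r\gamma^{S-r}\le Re^{-cS}$. As $R$ is exponentially large, \eqref{l2} yields $\Gamma\le Re^{-cS}$. By \eqref{shape}, $T(d)\ge\rho^dR>4\Gamma$ for all even $d$ up to a small multiple of $S$. These depths are used, by \eqref{water}.

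\emph{Step 4: the range $d\ge d_1$ for $v\ge3$.} We claim that
\begin{equation}\label{far}
b(d_1)\bar T(d_1)^2\ge Re^{-o(S)},\qquad\bar T(d)\le\bar T(d_1)e^{o(S)}\quad(d\ge d_1).
\end{equation}
If $z\to0$, this follows from $L(d_1)\ge1$, $\tilde b(d_1)=e^{-o(S)}$ and $\sum_{r<S-t}\binom Sr=e^{o(S)}$.

Otherwise Lemma~\ref{expo} gives $L(d_1)=z^{t-S}e^{S\psi+o(S)}$. The first claim then follows from $\tilde b(d_1)=e^{-SI(\delta)+o(S)}$, $\psi=\frac12(\log(1+z^2/q)+I(\delta))$ and $R\le q^Sz^{2(t-S)}(1+z^2/q)^S$. For the second claim, use the log-convex bound $\bar T(d)\le Cq^{S-d}z^{t-S}B(d)$. At $d_1$ this bound is at most $\bar T(d_1)e^{o(S)}$. The same is true at $S$, because $q^{1-\delta}e^\psi\ge q^{2/3}(1+z^2/q)>1+z$ for $q\ge2$.

\emph{Step 5: proof of (b).} The number $d_0$ is the first $d\ge1$ with $b(d)|T(d)|\ge1$. Since $b(d)\bar T(d)\le k_dR/v^S$, we have $d_0\ge cS$. Lemma~\ref{elem}(b) gives $\bar T(d_1)\le Re^{-cS}$, so $b(d_1)\bar T(d_1)\ge e^{cS}$ by \eqref{far}. By \eqref{shape}, each step up to $d_1$ multiplies $b\bar T$ by at least $2$, and from $cS$ onwards by at most $C$. Hence, with $T_0=\bar T(d_0)$,
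\[
d_0\le d_1-cS,\qquad b(d_0)T_0\le C,\qquad T_0\ge q^{S-d_0}\ge2^{2S/3}.
\]
Moreover $\bar T(d)\le T_0e^{-cS}$ for $d\ge d_1$, by \eqref{shape} and \eqref{far}.

For $d\le d_0$, \eqref{l2} and \eqref{shape} give $w_d\bar T(d)\le(3\Gamma b(d)\bar T(d)^2)^{1/2}\le C(\Gamma T_0)^{1/2}$. For $d>d_0$ we have $\bar T(d)\le T_0$. So $\Gamma\le1+CS(\Gamma T_0)^{1/2}+T_0$, that is, $\Gamma\le CS^2T_0$.

If $d<d_0/2$, then $|T(d)|\ge2^{d_0/2}T_0$ is much larger than $\Gamma$. By \eqref{water}, such a depth is used if and only if it is even.

Now let $d\ge d_0/2$. By Lemma~\ref{elem}(b), $|Q_r(d)|\le\gamma^r$ and $1-\mu_r\ge1/(2S)$. Splitting the sums in $E$ at $r=\eta S$, for a small constant $\eta$, gives
\[
|E(d)|\le2+2\Gamma\gamma^{\eta S}+2S\sum_{r<\eta S}k_r=o(T_0).
\]
Apply \eqref{water} at the even $d\in\{d_0+1,d_0+2\}$, where $w_d/b(d)\le1/b(d)\le T(d)/2$. This gives $\lambda\ge cT_0$, and so $E=o(\lambda)$ for all $d\ge d_0/2$. Therefore no depth beyond $d_1$ is used, and no odd depth. Along the even depths up to $d_1$, $T$ falls by a factor of at least $4$ in each step. So once an even depth is omitted, all larger ones are omitted too, and the support is $\{2,4,\dots,2m\}$.

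Finally, $T(2m)\ge(1-o(1))\lambda\ge cT_0$ gives $2m\le d_0+C$. On the support $w_d\le2b(d)T(d)$, so $1=\sum w_d\le4b(2m)T(2m)$. This gives $2m\ge d_0-C$.
\end{proof}

\section{Application}
Although \eqref{y} is asymptotic, it can be accurate for small experiments. For $t=4$, $S=K=10$ and $v=3,4,5,6$ it gives $y=3.96,\ 4.57,\ 4.97,\ 5.25$. Rounding up yields $4,5,5,6$, which are the optimal depths computed by Nyarko (2019b).

Theorem~\ref{main}(b) also corrects the picture for second-order interactions. Nyarko (2023) reports that pairs of an intermediate depth are needed. For $v\ge3$ and large $S$ they are not. For example, for $v=3$ and $S=K=10$ that paper lists $\bar\xi_5$. For this design Lemma~\ref{info} gives $V(10)\approx1222>1160=p$, whereas $\bar\xi_{10}$ satisfies $V(d)\le p$ for all $d$.

Invariant designs contain very many pairs. When a single depth is optimal, as in the first and fourth rows of Table~\ref{tab} and outside near ties in the second and third, far fewer pairs suffice.

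\begin{corollary}
If $\bar\xi_d$ is $D$-optimal and $qK\ge2t$, there is an exact design with at most $p^{C}$ pairs and information matrix $\mathbf M(\bar\xi_d)$. Here $C$ is an absolute constant.
\end{corollary}
\begin{proof}
Kuperberg et al.\ (2017, Theorems 1.1 and 1.3) prove the following for an absolute constant $c$ and all $n\ge t$. There is an orthogonal array of strength $t$ and length $n$ on $\ell\ge2$ symbols with at most $(c\ell n/t)^{ct}$ rows. For $t\le k\le n$ there is a $t$-design on $n$ points with block size $k$ and at most $(cn/t)^{ct}$ blocks.

Choose independently the shown attributes from a $t$-design, the $d$ differing positions among them from a second $t$-design, the levels of $\mathbf i$ from an array of strength $2t$, and the nonzero shifts modulo $v$ at the differing positions from another such array. Use all $d$-subsets if $d<t$, and a full factorial if an array has fewer than $2t$ columns or only one symbol. Each block of the information matrix involves at most $2t$ attributes, and each diagonal block at most $t$. So the computation in Lemma~\ref{info} is unchanged. The number of pairs is at most $(C'vK/t)^{C't}$ for an absolute $C'$, while $p\ge(qK/t)^t$ and $qK/t\ge2$.
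\end{proof}

\section{Discussion}
For large profile strength, the number of comparison depths in a $D$-optimal design is not governed by the degree of the variance function. It is at most three, or four in the binary even case, as long as $t/S$ stays below $(v-1)/v$. For full profiles this threshold is the point at which the model contains about half of the parameters of the complete factorial. Beyond it linearly many depths are needed, although for $v\ge3$ the weights decay geometrically below the largest depth.

The results have three limitations. The bound $S_0$ comes from a compactness argument and is not explicit, so small experiments should still be checked with Lemma~\ref{info}. The ranges $t/S\to(v-1)/v$ and, above the transition, $K/S\to1$ with $K>S$ are not covered. For binary attributes above the transition we have only the lower bound of Theorem~\ref{above}(c).

\end{document}
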